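\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\DeclareMathOperator{\av}{av}

\title{Logarithmic Limits of the Oblique-axis Regression Tree for Smooth Regression Functions on a Lattice in Dimension Five and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression trees with oblique splits are attractive for denoising because their cells can follow edges in any direction. Basak, Roy and Mukherjee studied the Oblique-axis Regression Tree (ORT) on a lattice of $n^p$ points, stopped when the impurity gain falls to a threshold $r_n$, and stated a pointwise rate that is essentially a power of $r_n$. We show that for $p\ge5$, with Gaussian noise and exactly maximized splits, no threshold gives a polynomial rate in mean squared error at the design points. For every finite $\beta$, there is one $\beta$ times continuously differentiable function on which, almost surely for all large $n$, every pruning of the tree has error at least $(\log n)^{-C}$. On another function of the same smoothness, which depends on $n$, every threshold below $(\log n)^{-C}$ returns the noisy data almost unchanged on a fixed fraction of the lattice. Conversely, the threshold $(\log n)^{-1/2}$ attains a negative power of $\log n$ in every dimension for piecewise Lipschitz functions with finitely many flat jumps. The construction makes the greedy rule cut repeatedly along an irrelevant variable, and a Diophantine argument follows the cuts far below the lattice spacing.
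\end{abstract}

\section{Introduction}
Recursive partitioning is among the most widely applied ideas in nonparametric regression. In the scheme of \citet{breiman}, a cell is divided by the split that most reduces the error sum of squares, and the responses are averaged over the final cells. When any hyperplane may serve as a split, the result is the oblique-axis regression tree (ORT). Its cells are convex polytopes, so it suits images, whose edges need not be parallel to the axes.

\citet{basak} apply the ORT to piecewise continuous functions observed on a lattice of $n^p$ points, in any finite dimension $p$. They do not prune. A node is split as long as the reduction per observation in that node exceeds a threshold $r_n$. Assuming that $\sum_n\sqrt{r_n}<\infty$ and that the trees for successive $n$ are nested, they state consistency, and a rate of about $r_n^{1/8}$ at points of non-zero gradient. This raises two questions about the algorithm itself. How fast may $r_n$ decrease, and what does the best choice achieve? In this paper we show that for $p\ge5$, in the worst case over smooth functions and in mean squared error, the answer to both is a power of $\log n$.

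\subsection{Literature review on rates for greedy trees}
For random designs, \citet{cck} prove that the excess training error of a greedy oblique tree of depth $K$ is $O(1/K)$ for superpositions of ridge functions with finite total variation. This class contains all sufficiently smooth functions, and the resulting risk bound is logarithmic in the sample size. Their faster rates need additional assumptions. \citet{zhan} prove consistency for continuous functions. For axis-parallel splits, polynomial rates are known under the sufficient impurity decrease condition of \citet{chi}. Under that and further structural conditions, \citet{xu} show that stopping by a minimum impurity decrease, normalized by the total sample size, is pointwise optimal up to logarithms.

The lower bounds known to us are of three other kinds. \citet{tay} give polynomial lower bounds for axis-parallel trees on additive models. \citet{tkb} show that greedy axis-parallel trees may need a sample size exponential in a growing dimension. The closest results are those of \citet{ckt} and \citet{cky}, where the pointwise or uniform error of axis-parallel trees decays more slowly than any power of the sample size. That effect comes from a few small cells, and the integrated error can remain small. None of these results excludes a polynomial mean-square rate for a well-pruned ORT on smooth functions in a fixed dimension.

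\subsection{Contributions of this paper}
Let $p\ge5$, let the noise be Gaussian, and let each split maximize the gain exactly. Theorem \ref{thm:main} gives a single function, of any prescribed finite smoothness, on which every pruning has mean squared error at least $(\log n)^{-C}$ for all large $n$. The pruning may even be chosen with knowledge of the true function. A histogram on a fixed grid estimates the same function at the rate $n^{-2p/(p+2)}$. The bound also holds for uniform random designs, with the loss taken at the design points, so the logarithm in the general theory of oblique trees reflects a real feature of the greedy rule. Theorem \ref{thm:collapse} shows that thresholds below $(\log n)^{-C}$ are not even uniformly consistent. Theorem \ref{thm:upper} shows that both results are sharp up to the power of the logarithm.

Three ingredients come from elsewhere. The use of many disjoint caps of a ball follows the entropy bound for convex sets of \citet{dudley}. The lattice argument combines the simplex lemma with decay of a measure near hyperplanes, as in \citet{pv}; the decay condition is due to \citet{klw}. The bias estimate in the upper bound uses the Fourier representation of \citet{barron}, in the manner of \citet{cck}; see also \citet{gerber}.

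\subsection{Organization of this paper}
Section \ref{method} describes the estimator and the idea of the construction. Section \ref{stat} states the statistical properties. Section \ref{appl} gives the consequence for image denoising, and Section \ref{concl} contains some closing remarks. All proofs are in Appendix \ref{appen}.

\section{Methodology and Proposed Construction}\label{method}
We rescale the design space to $\Omega=[-1,1]^p$. The design points form the lattice $\mathcal Z_n=\{2i/n-1:1\le i\le n\}^p$, of size $N=n^p$, and we observe
\[
w(\mathbf z)=f(\mathbf z)+\varepsilon(\mathbf z),\qquad \mathbf z\in\mathcal Z_n .
\]
The loss is $\|\widehat f-f\|_n^2=N^{-1}\sum_{\mathbf z}(\widehat f(\mathbf z)-f(\mathbf z))^2$.

\subsection{Recursive partitioning of the data}
A node is a convex polytope. Suppose that a hyperplane divides its $m$ design points into non-empty groups of sizes $m_L,m_R$, with mean responses $\bar w_L,\bar w_R$. The impurity gain is
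\[
\widehat\Delta=\frac{m_Lm_R}{m^2}(\bar w_L-\bar w_R)^2 .
\]
The \emph{full tree} starts from $\Omega$ and splits every node with $m\ge2$ by a maximizer of $\widehat\Delta$. A \emph{pruning} $\mathcal T$ is obtained by deleting all descendants of some nodes, and $\widehat f_{\mathcal T}$ is the mean response on each of its leaves. The estimator $\widehat f_r$ of \citet{basak} is the pruning that stops at a node when its largest gain is at most $r$. Depth limits and cost-complexity pruning are other examples.

\subsection{Proposed regression surface}
This subsection is informal. Put $d=p-1$ and write $\mathbf z=(y,z)\in\R^d\times\R$. A first part of $f$ makes the tree carve out an approximate cylinder $\{|y|\le1\}$. Inside it, $f$ essentially depends only on $y$, and it is constant away from $M$ tiny caps of the ball, each of volume about $v$.

Cutting off a cap in which $f$ has excess mass $\sqrt v$ gives a gain of order one. Suppose that the faces left by these cuts are slightly slanted in $z$. Then each cap keeps a little more mass at the bottom of the cylinder than at the top, say a fraction $\kappa$ of $\sqrt v$. A cut in $z$ collects all these differences, and has gain $(\kappa M\sqrt v)^2$. Disjoint caps can have volume up to $M^{-(d+1)/(d-1)}$, so $M\sqrt v$ can be a positive power of $M$ when $d>3$. In that case even a very small slant makes the tree halve the cylinder along the irrelevant variable $z$.

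Halving the cylinder also halves the slants. We design the caps so that the next greedy cuts restore them, in the same way in both halves, and correct earlier errors. The cycle can be repeated $T$ times with features of size $T^{-C}$, and it produces $2^T$ slices. For $T$ of order $\log n$, the slices run out of data while $f$ still varies on each of them.

\section{Statistical Properties}\label{stat}
Lemmas \ref{lem:carve} and \ref{lem:slice} describe the carving and the slicing without sampling error. Lemmas \ref{lem:lattice} and \ref{lem:small} transfer them to the lattice. Theorem \ref{thm:main} is the lower bound and Theorem \ref{thm:upper} is its converse.

\medskip\noindent\textbf{Notations \& Assumptions:} Let $\mathcal C^\beta$ be the set of functions on $\Omega$ whose partial derivatives of orders $0,\dots,\beta$ are continuous and bounded by $1$. We use the following assumptions.
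\begin{enumerate}[label=A\arabic*:,itemsep=0pt]
\item The errors are independent $\mathbf N(0,\sigma^2)$, with $\sigma>0$ fixed.
\item Every split maximizes $\widehat\Delta$ over all hyperplanes. Ties are broken arbitrarily.
\item The integers $p\ge5$ and $\beta\ge1$ are fixed.
\end{enumerate}
The positive constants $c,C$ depend only on the fixed parameters and may change from line to line. For a small parameter $x$, $O_x(a)$ denotes a quantity bounded by $Cx^{-C}|a|$. We write $x'\lll x$ when $x'$ is chosen as a sufficiently large fixed power of $x$.

We write $|K|$ for volume and $\bar g_K$ for the mean of $g$ on $K$. The population gain of a half-space $H$ is
\[
\Delta_g(K,H)=\frac{\big(\int_{K\cap H}(g-\bar g_K)\big)^2}{|K\cap H|\,|K\setminus H|},
\]
with $0/0=0$. A split is \emph{$\delta$-optimal} if its gain is within $\delta$ of the supremum. A function is \emph{elementary of size $S$} if it is a sum of at most $S$ terms, each the indicator of a convex subset of $\Omega$ times an $S$-Lipschitz function bounded by $S$.

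Given a large integer $T$, put $\eta=T^{-3}$, and let $e_0,e_1,\dots$ run cyclically through the standard basis of $\R^d$. A \emph{slab} is a set
\[
W=\{(y,z):y\in[-1,1]^d,\ |z-c_W(y)|\le\omega h(y)\},\qquad h(y)=1+\langle\gamma,y\rangle,
\]
with $c_W$ affine, obtained as follows. The slab of generation $0$ is $\Omega$. A \emph{bisection} of a slab of generation $j$ is a cut along
\begin{equation}\label{eq:bis}
z=c_W(y)+\omega(b+\langle a,y\rangle),\qquad |b|+|a-\eta e_j|\le\eta/(4d).
\end{equation}
The two halves are slabs of generation $j+1$, with $\omega'=\omega(1\pm b)/2$ and $\gamma'=(\gamma\pm a)/(1\pm b)$. Hence $\omega=2^{-j}(1+o(1))$ and $|\gamma|\le2T\eta$ for $j\le T$.

The first result records the stability of the gain.

\begin{Property}\label{prop:stab}
(i) $\Delta_g(K,H)^{1/2}$ is a seminorm in $g$, bounded by $(|K|^{-1}\int_Kg^2)^{1/2}$. (ii) Suppose that the function and the measure are changed, both functions being bounded by $B\ge1$. If the measures of the two children and the integrals over them change by at most $\delta|K|$, where $\delta\le1/4$, then the gain changes by at most $CB^2\delta$.
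\end{Property}

\noindent Next, the tree can be led to any fat convex set at a polynomial cost.

\begin{lemma}\label{lem:carve}
Let $\epsilon$ be small, let $K_0\subset\Omega$ be convex and contain $\{|\mathbf z|\le1/2\}$, and let $|g|\le\epsilon^{-1}\I_{K_0}$. There are $\zeta=\epsilon^{C}$ and an elementary function $g_0$ of size $\epsilon^{-C}$ with the following property. Start from a convex set $P$ with $(1-\zeta)\Omega\subset P\subset\Omega$. Repeatedly apply any $\zeta^2$-optimal split for $g+g_0$, and keep the child containing the origin. After at most $\epsilon^{-C}$ splits, all of gain at least $1$, one reaches a set $P'$ with
$|P'\triangle K_0|+\int_{P'}g_0^2\le C\epsilon$.
\end{lemma}

\noindent The following lemma is the core of the construction.

\begin{lemma}\label{lem:slice}
Let $p\ge5$ and let $T$ be large. There are a convex set $K_0\subset\Omega$, an elementary function $g$ of size $T^C$ vanishing outside $K_0$, and $\kappa\ge T^{-C}$ with the following property. Each slab $W$ of generation $j\le T$ has a family of convex \emph{working cells} $K$, with $W\cap\{|y|\le1/2\}\subset K\subset W\cap K_0$, and $K_0$ is a working cell of $\Omega$. If $j<T$, every $\kappa^2$-optimal split of a working cell for $g$ has gain at least $1$, and one of these holds.
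\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item One child is a working cell of $W$. This happens at most $T^C$ times in a row.
\item The split is a bisection of $W$, and the children are working cells of the two halves.
\end{enumerate}
\end{lemma}

\noindent We need slabs of thickness close to $n^{-p}$, far below the lattice spacing. Such a slab may contain no design point at all, or a whole lattice hyperplane. The tilts $\eta e_j$ in \eqref{eq:bis} make this rare. A \emph{box} is a set $\Omega'=[-1,1]^d\times[z_0-\omega_0,z_0+\omega_0]\subset\Omega$ with $\omega_0\ge1/T$. We identify it with $\Omega$ by rescaling $z$, and define its slabs accordingly. A slab $W$ is \emph{$L$-regular} if, in the original coordinates,
\begin{equation}\label{eq:reg}
\Big|(2/n)^p\sum_{\mathbf z\in K\cap\mathcal Z_n}f(\mathbf z)-\int_Kf\Big|\le\frac{C|W|}{L}\quad\text{for all convex }K\subset W\text{ and all }f\in\mathcal C^1 .
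\end{equation}

\begin{lemma}\label{lem:lattice}
There is $C_0=C_0(p)\ge4$ with the following property. Let $T\ge\log_2N$ be large, $T^4\le L<n/T$, and $1\le2^R\le N/L^{C_0}$. Bisect a box for $R$ generations in any way allowed by \eqref{eq:bis}. Then the box is $L$-regular, and at least nine tenths of the slabs of generation $R$ are $L$-regular together with all their ancestors.
\end{lemma}

\noindent Let $\mathcal E_n$ be the event that $|\sum_{S}\varepsilon|\le C\sigma(J\,\#S\log N)^{1/2}$ for every $J\ge1$ and every set $S$ of design points cut out by $J$ half-spaces. There are at most $(N+1)^{(p+1)J}$ such sets, so $\mathbb P(\mathcal E_n)\ge1-N^{-2}$ for a suitable $C$.

\begin{lemma}\label{lem:small}
Under A1--A3, there are $A=A(p)$ and, for large $T$, elementary functions $F_T$ of size $T^A$ with $|F_T|\le1$, such that the following holds on $\mathcal E_n$ for any fixed $A'$ and all large $n$. Let $\log_2N\le T\le(\log n)^2$ and $f\in\mathcal C^1$. Let $P$ be a node of depth at most $T$ such that, in the coordinates of some box,
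\[
(1-T^{-A})\Omega\subset P\subset\Omega,\qquad\int_P\Big(\frac{f-f_0}{a}-F_T\Big)^2\le T^{-A}
\]
for constants $|f_0|\le1$ and $T^{-A'}\le a\le1$. Then $P$ has disjoint descendants of depth at most $T^A$ such that, with $c=c(p)$ and $C$ depending on $A'$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item each contains at most $T^C$ design points, and together they contain at least $c\omega_0N$;
\item every split leading from $P$ to one of them has $\widehat\Delta\ge T^{-C}$;
\item on the design points of each, $f$ takes more than $T^{A+2}$ values that are pairwise at least $T^{-C}$ apart.
\end{enumerate}
\end{lemma}

\noindent We can now state the main result.

\begin{theorem}\label{thm:main}
Under A1--A3, there are a function $f\in\mathcal C^\beta$ and a constant $C$ such that, for all large $n$, with probability at least $1-2N^{-2}$,
\[
\min_{\text{prunings }\mathcal T}\|\widehat f_{\mathcal T}-f\|_n^2\ge(\log n)^{-C}.
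\]
In particular, almost surely, $\inf_{r\ge0}\|\widehat f_r-f\|_n^2\ge(\log n)^{-C}$ for all large $n$.
\end{theorem}

\noindent For the converse, let $\mathcal J_B$ consist of the functions bounded by $B$ that are $B$-Lipschitz on each open cell of some arrangement of at most $B$ hyperplanes.

\begin{theorem}\label{thm:upper}
Under A1--A2, for every $p\ge1$ and $B\ge1$ there is $C$ such that, for $0<r<1$ and $n\ge2$,
\[
\sup_{f\in\mathcal J_B}\E\|\widehat f_r-f\|_n^2\le C\big\{r^{1/(p+4)}+(r\log n)^{-1/2}\big\}.
\]
\end{theorem}

\noindent Since $\mathcal C^\beta\subset\mathcal J_p$, taking $r=(\log n)^{-1/2}$ gives the following.

\begin{corollary}
Under A1--A3, for all large $n$,
\[
(\log n)^{-C}\le\inf_{r\ge0}\ \sup_{f\in\mathcal C^\beta}\E\|\widehat f_r-f\|_n^2\le C(\log n)^{-1/(2p+8)}.
\]
\end{corollary}

\begin{remark}\label{rem:random}
Theorem \ref{thm:main} also holds when the $N$ design points are independent and uniform on $\Omega$, independent of the errors, and the loss is taken at these points.
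\end{remark}

\section{An Application of the Proposed Construction: Image Denoising}\label{appl}
For denoising, \citet{basak} replace the leaf mean by a weighted mean over nearby pixels of the same leaf. Call $\widehat f$ a \emph{leaf-wise average} if each $\widehat f(\mathbf z)$ is a convex combination of the responses in the leaf of $\mathbf z$. The weights may depend on the data. Every leaf-wise average interpolates the data when $r=0$. The next theorem shows that, for images with five or more axes, this can already happen at a threshold that is only logarithmically small.

\begin{theorem}\label{thm:collapse}
Under A1--A3, there are $c=c(p)>0$, a constant $C$, and infinitely differentiable functions $f_n\in\mathcal C^\beta$ such that the following holds for $f=f_n$ and all large $n$, with probability at least $1-2N^{-2}$. For every $r\le(\log n)^{-C}$, every leaf-wise average $\widehat f$ on the tree with threshold $r$ satisfies $|\widehat f-w|\le1/\log n$ at $cN$ or more design points, and
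\[
\|\widehat f-f_n\|_n^2\ge c\sigma^2 .
\]
\end{theorem}

\noindent A sequence with $\sum_n\sqrt{r_n}<\infty$ has $r_n\le n^{-2}$ infinitely often. Hence, for $p\ge5$, no such sequence makes $\widehat f_{r_n}$ uniformly consistent over $\mathcal C^\beta$. By Theorem \ref{thm:upper}, the conditions $r_n\to0$ and $r_n\log n\to\infty$ are sufficient in every dimension.

\section{Concluding Remarks}\label{concl}
For $p\ge5$, the best worst-case mean-square rate of the ORT with exact splits lies between two negative powers of $\log n$, for every finite order of smoothness. The lower bound covers all prunings, so a polynomial guarantee for leaf means requires a different splitting rule or stronger assumptions. We have not determined the exact power of the logarithm. Our exponents are large, and the results are asymptotic. They do not concern pointwise rates or forests. The construction needs $d\ge4$, so the lower bounds do not cover $p\le4$, which includes the two- and three-dimensional experiments of \citet{basak}.

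\appendix
\section{Proofs}\label{appen}

\subsection{Proof of Property \ref{prop:stab}}
The square root of the gain is the normalized $L^2(K)$ norm of the projection of $g-\bar g_K$ on the functions that are constant on each child. This gives (i). For a set with volume $V$ and integral $S$, put $\Psi=S^2/V$. Then
\begin{equation}\label{eq:psi}
|K|\Delta_g(K,H)=\Psi(K\cap H)+\Psi(K\setminus H)-\Psi(K).
\end{equation}
On the convex cone $|S|\le BV$, the partial derivatives of $\Psi$ are bounded by $2B$ and $B^2$. This gives (ii).

\subsection{Two auxiliary lemmas}
Let $D$ be a convex body in $\R^d$ or $\R^p$. Take orthonormal coordinates $(x,s)$ whose origin is the centroid of the section $F=\{x:(x,0)\in D\}$. Suppose that $D$ contains the ball of radius $\varrho$ about the origin and lies in the ball of radius $1/\varrho$, where $\varrho$ is small. Let $\theta\lll\varrho$ and $\widetilde F=F/2$, and let $\av$ denote the average over $\widetilde F$. The \emph{dipole} of $D$ at $\{s=0\}$ is
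\[
\psi=\psi^+-\psi^-,\qquad\psi^+=\frac{\I_{\widetilde F\times[-\theta,0]}}{\theta|\widetilde F|},\qquad\psi^-=\frac{\I_{\widetilde F\times[-2\theta,-\theta)}}{\theta|\widetilde F|}.
\]
Its support is at distance at least $\varrho/3$ from $\partial D$. Put $D'=D\cap\{s\ge-\theta\}$ and $V^0=|D'\cap\{s<0\}|$. If $H=\{s<\ell(x)\}$ with $\ell$ affine, let $\delta_a(H)=\min\{1,\sup_F|\ell-a|/\theta\}$. For other half-spaces let $\delta_a(H)=1$. Call $H$ \emph{aligned} with $\psi$ if its boundary meets the support and is a graph $s=\ell(x)$ with $|\nabla\ell|\le\sqrt\theta$.

\begin{lemma}\label{lem:dip}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $H$ is not aligned, $\int_H\psi=O_\varrho(\sqrt\theta)$. If $H=\{s<\ell\}$ is aligned, then $-1+c\delta_{-\theta}(H)\le\int_H\psi\le0$ and $|D\cap H|=|D\setminus D'|+O_\varrho(\sqrt\theta\,\delta_{-\theta}(H))$.
\item $|D\cap\{s<\ell\}|-|D\cap\{s<0\}|=|F|\av\ell+O_\varrho(\sup_F\ell^2)$ for affine $\ell$.
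\item $(\int_H\psi^+)^2\le(1-c\delta_0(H))\,|D'\cap H|/V^0$ for every half-space $H$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} An affine function keeps half of its largest absolute value on a homothetic copy of ratio $1/4$ about a maximizer. Also $\ell(x)=2\ell(x/2)-\ell(0)$. Hence
\begin{equation}\label{eq:aff}
\sup_F|\ell|\le3\sup_{\widetilde F}|\ell|,\qquad\av\min(1,|\ell|)\ge c\min(1,\sup_F|\ell|).
\end{equation}
For $|s|<\varrho$, the section of $D$ at height $s$ lies between $(1-|s|/\varrho)F$ and $(1+|s|/\varrho)F$. Since $F$ and $\widetilde F$ have the same centroid, this gives (b). It also gives the volume estimate in (a), and $V^0=\theta|F|(1+O_\varrho(\theta))$.

For $H=\{s<\ell\}$ we have $\int_H\psi=-\av(1-|\ell+\theta|/\theta)_+$. The complement gives the opposite value, and a boundary parallel to the $s$-axis gives zero. If $|\nabla\ell|>\sqrt\theta$, the integrand lives on a strip of width $2\sqrt\theta$. With \eqref{eq:aff}, this proves (a).

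For (c), we may assume that $H$ contains a point of the support of $\psi^+$ and that $|D'\cap H|\le2V^0$. The half-ball of radius $\varrho/3$ above that point lies in $D'$, so $H=\{s<\ell\}$ with $\ell=O_\varrho(\theta)$. Put $\delta=\delta_0(H)$ and $\chi=(1+\ell/\theta)_+$. We claim that
\[
|D'\cap H|/V^0\ge(1-O_\varrho(\theta\delta))\av\chi .
\]
For $\delta\le1/2$ this follows from (b). For $\delta>1/2$, note that $D'\cap H$ contains $\{x\in F',\,-\theta\le s<\ell\}$, where $F'=(1-O_\varrho(\theta))F$. The mean of the convex function $\chi$ over $F'$ is at least its mean over the smaller copy $\widetilde F$ with the same centroid. This proves the claim. Finally, put $a=\av(1-\chi)_+$ and $b=\av(\chi-1)_+$. Then $\int_H\psi^+=1-a$ and $\av\chi=1-a+b$, and $a+b\ge c\delta$ by \eqref{eq:aff}. So (c) follows from $(1-a)^2/(1-a+b)\le(1-a)/(1+b)\le1-c\delta$. \hfill$\square$

\medskip Let $\mu$ and $\nu$ be the uniform distributions on the unit ball $\mathbb B\subset\R^d$ and on its boundary.

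\begin{lemma}\label{lem:ball}
If $d\ge4$ and $G:\R\to[0,1]$ is measurable, then $\E_\mu G(y_1)\ge(\E_\nu G(y_1))^{5/3}$.
\end{lemma}

\noindent\emph{Proof.} The ratio of the two marginal densities is proportional to $1-y_1^2$. For a given $\E_\nu G$, the mean $\E_\mu G$ is therefore smallest when $G=\I\{|y_1|\ge\cos\alpha\}$. The means under $\mu$ and $\nu$ are then $I_d(\alpha)/I_d(\pi/2)$ and $I_{d-2}(\alpha)/I_{d-2}(\pi/2)$, where $I_k(\alpha)=\int_0^\alpha\sin^k$. We have $\cos\alpha\,I_{d-2}\le\sin^{d-1}\alpha/(d-1)$. Comparing derivatives gives $\sin^2\alpha\,I_{d-2}\le\frac{d+1}{d-1}I_d$, so $I_d/I_{d-2}^{(d+1)/(d-1)}$ is non-increasing. The result follows because $(d+1)/(d-1)\le5/3$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:carve}}
\textbf{Construction.} Put $D_0=\Omega$. Suppose that $D_{j-1}$ has a point $\mathbf z_j$ at distance more than $2\epsilon$ from $K_0$. Let $\mathbf n_j$ be the unit vector towards $\mathbf z_j$ from the nearest point of $\overline{K_0}$, and put
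\[
s_j(\mathbf z)=\epsilon+\sup_{K_0}\langle\mathbf n_j,\cdot\rangle-\langle\mathbf n_j,\mathbf z\rangle,\qquad D_j=D_{j-1}\cap\{s_j\ge0\}.
\]
For $i<j$ we have $s_i(\mathbf z_j)\ge0$ and $s_j(\mathbf z_j)<-\epsilon$, so $|\mathbf n_i-\mathbf n_j|\ge c\epsilon$. The process thus ends after $J\le C\epsilon^{-p}$ steps, with $K_0\subset D_J$ and $|D_J\setminus K_0|\le C\epsilon$.

The segment from $0$ to $\mathbf z_j$ crosses $\{s_j=0\}$ at distance at least $c\epsilon$ from $\partial D_{j-1}$. This distance is a concave function on $D_{j-1}$, so it is at least $c\epsilon$ at the centroid of the section too. Let $\psi_j$ be the dipole of $D_{j-1}$ at $\{s_j=0\}$, with $\varrho=c\epsilon$ and $\theta\lll\epsilon$. Define
\[
g_0=\sum_jm_j\psi_j,\qquad m_j=\lambda_j\big(|D_{j-1}'|\,|D_{j-1}\setminus D'_{j-1}|\big)^{1/2},\qquad\lambda_j=4(J+1-j)/\epsilon .
\]
The boundary of a half-space aligned with $\psi_j$ misses $K_0$ and the supports of all later dipoles. In particular, a half-space is aligned with at most one dipole.

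\medskip\noindent\textbf{The intended splits are optimal.} On $D=D_{j-1}$, let $H^*=\{s_j<-\theta\}$ and $\delta=\delta_{-\theta}$. On $D=D_{j-1}'$, let $H^*=\{s_j<0\}$ and $\delta=\delta_0$. We claim that, after replacing $H$ by its complement if needed,
\begin{equation}\label{eq:kink}
\Delta_{g+g_0}(D,H)\le\Delta_{g+g_0}(D,H^*)-c\,\delta(H).
\end{equation}
The term $g$ changes $\sqrt\Delta$ by at most $1/\epsilon$. A hyperplane that meets the support of a dipole contained in $D$ leaves volume at least $c\epsilon^p$ on each side.

On $D_{j-1}$, only the dipoles $i\ge j$ are present. By Lemma \ref{lem:dip}(a), $\sqrt{\Delta_{g_0}}$ is $o(1)$ if $H$ is aligned with none of them, and at most $\lambda_i+o(1)$ if it is aligned with $\psi_i$. At $H^*$ it equals $\lambda_j$. So only $H$ aligned with $\psi_j$ needs attention. For such $H$, with $V=|D\cap H|$,
\[
\sqrt\Delta=\Big|m_j\int_H\psi_j-V\bar g_D\Big|\Big/\sqrt{V(|D|-V)} .
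\]
Here $|V\bar g_D|\le m_j/3$, and $V$ is within $O_\epsilon(\sqrt\theta\delta)$ of its value at $H^*$. Lemma \ref{lem:dip}(a) gives \eqref{eq:kink}.

On $D_{j-1}'$, everything except $m_j\psi_j^+$ contributes $O_\epsilon(1)$ to $\sqrt\Delta$, whereas $V^0=O(\theta)$. Let $H$ be the smaller side. By \eqref{eq:psi} and Lemma \ref{lem:dip}(c), \eqref{eq:kink} holds when $\delta>1/2$. When $\delta\le1/2$, the set $D\cap H$ misses the other supports. The first term of \eqref{eq:psi} is then smaller than at $H^*$ by at least $cm_j^2\delta/V^0$, and the second changes by $O_\epsilon(\delta)$. This proves \eqref{eq:kink}.

\medskip\noindent\textbf{Errors do not accumulate.} Let $\zeta\lll\theta$, and suppose that all earlier cuts were within $\zeta$ of the intended ones on $\Omega$. The current set $P$ then lies between the dilates $(1\pm O_\theta(\zeta))D$ about the centre of the dipole. By Property \ref{prop:stab} and \eqref{eq:kink}, a $\zeta^2$-optimal $H$ has $\delta(H)=O_\theta(\zeta)$. Consequently $(P\triangle D)\cap(H\triangle H^*)$ has volume $O_\theta(\zeta^2)$. Near $(D,H^*)$, the gain is a smooth function of the volumes and integrals of the two children, with derivatives $O_\theta(1)$ up to order two. Therefore
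\[
\Delta(P,H)-\Delta(P,H^*)=\Delta(D,H)-\Delta(D,H^*)+O_\theta(\zeta^2).
\]
Now \eqref{eq:kink} gives $\delta(H)=O_\theta(\zeta^2)$, so the new cut is again within $\zeta$ of the intended one. Its gain exceeds $1$. After $2J$ splits, $|P'\triangle D_J|=O_\theta(\zeta)$. Since $g_0=0$ a.e.\ on $D_J$, the lemma follows.

\subsection{Proof of Lemma \ref{lem:slice}}
Choose $\theta\lll\eta$, then $\kappa\lll\theta$, and then an integer $M$ with $1/M\lll\kappa$. Define $v$ and $\rho$ by
\[
v=(\kappa M)^{-2}=\rho^{d+1}/|\mathbb B| .
\]
Since $d\ge4$, we have $\rho=o(M^{-1/(d-1)})$ and $v=o(M^{-5/3})$.

\medskip\noindent\textbf{Sites.} The sphere $\partial\mathbb B$ can be partitioned into $M$ patches of equal measure and diameter at most $CM^{-1/(d-1)}$ \citep{leopardi}. Only boundedly many patches are near a given one, so we can successively pick a point $y_i$ in each with mutual distances at least $cM^{-1/(d-1)}$. Near $y_i$, use coordinates $\xi$ given by
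\[
y=(1-\rho^2\xi_d)y_i+\rho R_i(\xi_1,\dots,\xi_{d-1}),
\]
where $R_i$ is a linear isometry onto $y_i^\perp$. Then $d\mu=v\,d\xi$, and the ball is $\{\xi_1^2+\dots+\xi_{d-1}^2\le2\xi_d-\rho^2\xi_d^2\}$. The $i$-th \emph{site} is $U=\mathbb B\cap\{\xi_d\le10\}$. The sites have diameter $O(\rho)$ in $y$, so they are disjoint. For $-1\le k\le3T$ put
\[
s_k=\frac{\xi_d+(-1)^k\xi_1-1-k/(4T)}{\sqrt2},\qquad D_k=U\cap\{s_{k-1}\ge0,\ s_k\ge0\}\quad(k\ge0).
\]
Thus $s_{k-1},s_k$ and $\xi''=(\xi_2,\dots,\xi_{d-1})$ are orthonormal coordinates, and $\mathbb B\cap\{s_k\le0\}\subset\{\xi_d<6\}$.

For $k\ge1$, let $\psi_k$ be the dipole of $D_{k-1}$ at $\{s_k=0\}$, with $\varrho=c/T$ and associated $F_k,\widetilde F_k,V_k^0$. The set $\widetilde F_k$ is at distance at least $c$ from the planes $\{s_{k\pm1}=0\}$. With $\lambda_x=2-x/(4T)$ for real $x$, put
\[
V_k=|D_{k-1}\setminus D_{k-1}'|\asymp1/T,\qquad m_k=\lambda_k\sqrt{V_k},\qquad\tau_k=\frac{\theta|F_k|}{2V_k^0}=\frac12+o(1).
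\]
Call $k$ \emph{heavy} if it is a positive multiple of $3$. Put $\kappa_k=2\lambda_{k+1/2}\theta\kappa/(m_k\tau_k)$ for heavy $k$, and $\kappa_k=\theta^2\kappa$ otherwise. In all cases $\theta^2\kappa\le\kappa_k\le\kappa$.

\medskip\noindent\textbf{The function.} Let $b_{ik}=\eta\langle e_{\lceil k/3\rceil-1},y_i\rangle$. \emph{Layer} $k$ of site $i$ is $m_k\pi_{ik}(s_k)\I_{\widetilde F_k}(x)/(\theta|\widetilde F_k|)$, where $\pi_{ik}$ takes the following values and vanishes elsewhere:
\[
\begin{array}{c|ccccc}
s&[-2\theta,-\theta)&[-\theta,-2\kappa_k)&[-2\kappa_k,-\kappa_k)&[-\kappa_k,\kappa_k]&(\kappa_k,2\kappa_k]\\\hline
\pi_{ik}(s)&-1&1&2-\tau_k(1+b_{ik})&\tau_k&-\tau_k(1-b_{ik})
\end{array}
\]
The layer has integral zero and differs from $m_k\psi_k$ only where $|s_k|\le2\kappa_k$. For $|a|\le1$, its integral over $\{s_k\ge\kappa_ka\}$ is
\begin{equation}\label{eq:mass}
\frac{m_k\tau_k\kappa_k}{\theta}(b_{ik}-a)=\begin{cases}2\lambda_{k+1/2}\,\kappa\,(b_{ik}-a),&k\text{ heavy},\\O(\theta\kappa),&\text{otherwise}.\end{cases}
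\end{equation}
Let $X$ be the odd function equal to $a$ on $[0,4]$, to $8-a$ on $[4,8]$, and to $0$ beyond. Let $\Phi_k$ vanish outside $[-1,1]$. On $[-1,1]$, let $\Phi_k(a)=-\sin2\pi a$ if $k-1$ is heavy, and $\Phi_k(a)=\sin\pi a$ otherwise. \emph{Relay} $k$ is
\[
q_k=-\kappa^{-1/2}\,\Phi_k'(s_{k-1}/\kappa_{k-1})\,X'(s_k/\kappa_k)\,\I\{|\xi''|\le1\}.
\]
It satisfies $\int|q_k|=O(\kappa^{3/2})$ and $\int q_k^2=O(\kappa)$. Let $g_i$ be the sum of layers and relays $1,\dots,3T$ of site $i$. Let $K_0$ be the part of $\mathbb B\times[-1,1]$ where $s_{-1}\ge0$ and $s_0\ge\kappa_0z$ at every site. On $K_0$, put $g=v^{-1/2}g_i$ over site $i$, and put $g=0$ everywhere else. This function is elementary of size $T^C$, and on $K_0$ it depends only on $y$.

\medskip\noindent\textbf{Working cells.} In a slab $W$ of generation $j$, use the height $u=(z-c_W(y))/(\omega h(y))$. Let $\E_u$ denote the uniform average over $[-1,1]$. Over site $i$ we replace $h(y)$ by $h(y_i)$, which makes $u$ affine. The two versions differ by $O(\rho)$. The resulting errors are $O_\kappa(\rho)\le\kappa^3$, and they are absorbed in the error terms below.

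A site is in \emph{state} $k$ if the part of the cell over it is cut out of $U\times[-1,1]$ by two \emph{walls} $\{s_l\ge\ell_l\}$, $l=k-1,k$. Walls $-1$ and $0$ are those of $K_0$. The other $\ell_l$ are affine, and on $U\times[-1,1]$ they satisfy
\begin{equation}\label{eq:wall}
|\ell_l/\kappa_l-u|\le\eta^3\quad(l>3j),\qquad|\ell_l/\kappa_l-(u\pm1)/2|\le C\eta\quad(1\le l\le3j).
\end{equation}
The sign is $+$ if $W$ is the upper half of its parent, and $-$ otherwise. A site is \emph{open} in round $k$ if it is obtained from state $k-1$ by replacing wall $k-2$ with $\{s_k\ge-\theta+O_\theta(\kappa)\}$, the error being affine and bounded as in Step 1.

A working cell of \emph{round} $k\in\{3j+1,3j+2,3j+3\}$ agrees with $W\cap\{y\in\mathbb B\}$ away from the sites. Each site is in state $k-1$ or $k$, except for at most one open site. If all sites are in state $k<3j+3$, we assign the cell to round $k+1$. For $j<T$, we show that a $\kappa^2$-optimal split acts as follows.
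\begin{enumerate}[label=(\Roman*),itemsep=0pt]
\item If a site is open, the split puts it in state $k$.
\item If no site is open and some are in state $k-1$, the split opens one of these.
\item If all sites are in state $3j+3$, the split is a bisection.
\end{enumerate}
In (I) and (II) we keep the larger child, and there are at most $6M$ such splits in a row. After a bisection, the old and new heights satisfy $u=(u'\pm1)/2+O(\eta)$, so both children are working cells. The gains found below all exceed $1$. Thus (I)--(III) prove the lemma.

\medskip\noindent\textbf{Step 1: one site.} Let $K$ be a working cell. For the measure $d\xi\,du/2$, let $V$ be the volume of $K\cap H$ over site $i$, and let $S$ be the integral of $g_i$ over that set. Put $\Psi_i(H)=S^2/V$. Let $H_u$ be the section of $H$ at height $u$.

Suppose the site is in state $k-1$. At a cost of $O_\theta(\kappa)$ in $\Psi_i$, we may replace the cell by $D_{k-1}\times[-1,1]$ and $g_i$ by $\sum_{l\ge k}m_l\psi_l$. For the walls and layers, this follows from the Lipschitz property of $\Psi$. For the relays, adding $q$ to a function bounded by $B$ changes $\Psi$ by at most $2B\int|q|+\int q^2$. For each $u$,
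\[
\Big(\int_{H_u}\sum_{l\ge k}m_l\psi_l\Big)^2\le\lambda_k^2\Big(1-\frac cT\delta_{-\theta}(H_u)\Big)|D_{k-1}\cap H_u|,
\]
where $\delta$ refers to $\psi_k$. Indeed, the left side vanishes unless $\partial H_u$ meets a support, and then the volume is at least $T^{-C}$. If $H_u$ is aligned with no dipole, the left side is $O_\eta(\theta)$. If it is aligned with $\psi_l$ for $l>k$, the left side divided by the volume is at most $\lambda_l^2+O_\eta(\sqrt\theta)$. If it is aligned with $\psi_k$, either its volume is at least $c$ and this ratio is $O(1/T)$, or it has the form $\{s_k<\ell\}$ and Lemma \ref{lem:dip}(a) applies. The Cauchy--Schwarz inequality in $u$ gives
\begin{equation}\label{eq:key}
\Psi_i(H)\le\lambda_k^2\big(1-cT^{-1}\E_u\delta_{-\theta}(H_u)\big)+O_\theta(\kappa).
\end{equation}
The half-space $\{s_k<-\theta\}$ attains $\lambda_k^2+O_\theta(\kappa)$. By \eqref{eq:aff}, any $H$ that does as well up to $C\kappa^2$ is $\{s_k<-\theta+O_\theta(\kappa)\}$, so it opens the site. In state $3T$ no dipoles remain, and $\Psi_i=O_\theta(\kappa)$.

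Suppose now that the site is open. Use $D_{k-1}'$ and $m_k\psi_k^++\sum_{l>k}m_l\psi_l$ instead, and put $\Lambda=m_k^2/V_k^0\asymp1/(T\theta)$. If $H_u$ meets a later support, the ratio above is $O_\eta(1)\le\Lambda/2$. Otherwise Lemma \ref{lem:dip}(c) applies. Hence
\begin{equation}\label{eq:close}
\Psi_i(H)\le\Lambda\big(1-c\,\E_u\delta_0(H_u)\big)+O_\theta(\kappa),
\end{equation}
and $H^*=\{s_k<\kappa_ku\}$ attains $\Lambda+O_\theta(\kappa)$.

\medskip\noindent\textbf{Step 2: the slant is restored.} Let the site be open, and let $\Psi_i(H)\ge\Psi_i(H^*)-C\kappa^2$. By \eqref{eq:close}, $H=\{s_k<\ell\}$ with $\ell=O_\theta(\kappa)$. Write $\ell=\kappa_k(b(x)+au)$ with $b$ affine. Within the cell, only layer $k$ and relays $k$ and $k+1$ come this close to $\{s_k=0\}$.

On the support of either relay, $s_{k-1}$ and $s_k$ vary by $O(\kappa)$. Freezing these arguments in $\ell$ and $\ell_{k-1}$ moves the walls by $O_\theta(\kappa^2)$, and changes the integral by $O_\theta(\kappa^{5/2})$. After freezing, relay $k+1$ contributes zero because $\int X'=0$. Relay $k$ contributes
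\[
Q(\ell)=\kappa^{-1/2}\kappa_{k-1}\kappa_k\int_{\mathcal R}\E_u\big[\Phi_k(\ell_{k-1}/\kappa_{k-1})\,X(b+au)\big],
\]
where $\mathcal R=\{s_{k-1}=s_k=0,\ |\xi''|\le1\}\subset F_k$. By \eqref{eq:wall} and the choice of $\Phi_k$, in all cases
\begin{equation}\label{eq:sine}
\Phi_k(\ell_{k-1}/\kappa_{k-1})=\sin\pi u+O(\eta).
\end{equation}
By Lemma \ref{lem:dip}(b), $V(\ell)-V(0)=|F_k|\E_u\av\ell+O_\theta(\kappa^2)$; the displacement of wall $k-1$ affects only the error term. Also $S(0)=m_k+O_\theta(\kappa)$ and $V(0)=V_k^0+O_\theta(\kappa)$. Expanding the logarithm and using the definition of $\tau_k$, we get
\begin{equation}\label{eq:second}
\tfrac12\log\Psi_i(H)=\text{const}-\frac1\theta\,\E_u\av\int_0^\ell(\tau_k-\pi_{ik})+\frac{Q(\ell)}{m_k}+O_\theta(\kappa^2).
\end{equation}
The inner integral is at least $(|\ell|-\kappa_k)_+/3$, and it vanishes for $H^*$. Since $Q=O(\kappa^{3/2})$, comparison with $H^*$ gives $\E_u\av(|b+au|-1)_+=O_\theta(\sqrt\kappa)$. If the maximum of $|b+au|$ on $\widetilde F_k\times[-1,1]$ is $1+t>1$, a homothetic copy about a maximizer shows that this average is at least $ct\min(1,t)^d$. With $\iota=\kappa^{1/(2d+3)}$, it follows that $\sup_{\widetilde F_k}|b|+|a|\le1+\iota$. By \eqref{eq:aff},
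\begin{equation}\label{eq:b}
\sup_{F_k}|b|\le3(1+\iota-|a|).
\end{equation}
In particular $|b+au|\le4$ on $\mathcal R$, where $X$ is the identity. Next, \eqref{eq:second} also gives $Q(\ell)\ge Q(\kappa_ku)-O_\theta(\kappa^2)$. We have $\E_u\sin\pi u=0$ and $\E_u[u\sin\pi u]=1/\pi$, so by \eqref{eq:sine} this reads
\[
(1-a)/\pi\le C\eta\big(|1-a|+\sup_{F_k}|b|\big)+O_\theta(\sqrt\kappa).
\]
Together with \eqref{eq:b} and $a\le1+\iota$, this yields $|1-a|+\sup_{F_k}|b|=O(\iota)=o(\eta^3)$. The new wall thus satisfies \eqref{eq:wall}, with an error bound that does not depend on earlier errors.

\medskip\noindent\textbf{Step 3: splits with a small child.} On $W\cap\{y\in\mathbb B\}$, use the probability measure $h\,d\mu\,du/2$, which is proportional to volume. Then $K$ has measure $1-O(Mv)$. At each height, each site has $\int|g|\,d\mu=O_\theta(\sqrt v)$, so $\bar g_K=O_\kappa(1)$. Let $K\cap H$ be the smaller child, of measure $t$.

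The sections $H_u\cap\mathbb B$ are nested caps. A cap of diameter $\mathsf d$ has measure at least $c\mathsf d^{d+1}$. If it meets $l\ge2$ sites, their separation gives $l\le CM\mathsf d^{d-1}$. Its measure outside the sites is therefore at least $c(l/M)^{5/3}$. By Jensen's inequality and $M\sqrt v=1/\kappa$, all such heights contribute $O_\kappa(t^{3/5})$ to $\int_{K\cap H}|g|$. By nesting, the sections that meet exactly one site all meet the same one. Dividing by $\sqrt t$ leaves an error $O_\kappa(t^{1/10})$. For $t\le t_0=M^{-1/(2d)}$ we conclude that
\begin{equation}\label{eq:local}
\Delta_g(K,H)\le\max_ih(y_i)\Psi_i(H)+O(\kappa^3).
\end{equation}
Equality holds, with the same error, when $K\cap H$ lies over one site.

\medskip\noindent\textbf{Step 4: the remaining splits.} Suppose both children have measure above $t_0$. At each height, all but $O(M^{1-1/(d-1)})$ sites lie, together with their patches, on one side of $\partial H_u$. The other sites and the open site contribute $O_\kappa(M^{-1/(d-1)})$. Hence, with $t=\E_\mu\E_u[h\I_H]$,
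\begin{equation}\label{eq:global}
\sqrt{\Delta_g(K,H)}=\frac{\big|\E_\nu\E_u[h\,\Gamma\,(\I_H-t)]\big|}{\sqrt{t(1-t)}}+O(\kappa^3).
\end{equation}
Here, for $y$ in patch $i$, $\kappa\Gamma(y,u)$ is the integral of $g_i$ over the section of the cell at height $u$; for an open site we put $\Gamma=0$. Untouched layers have integral zero, and the relays are negligible. So \eqref{eq:mass} and \eqref{eq:wall} give
\begin{align*}
\Gamma&=-\lambda_{3j+1/2}\,(u\pm1)\,\I_Y(y)+O(\eta)&&\text{in rounds }3j+1,\ 3j+2,\\
\Gamma&=2\lambda_{k+1/2}\,(\eta\langle e_j,y\rangle-u)\,\I_Y(y)+O(\eta^3)&&\text{in round }k=3j+3,
\end{align*}
where $Y$ is the union of the patches whose site is not open and has a heavy wall.

Lemma \ref{lem:ball}, applied to each $H_u$, gives $\E_\nu\E_u\I_H\le Ct^{3/5}$. Thus $\sqrt\Delta\le C\min(t,1-t)^{1/10}+o(1)$, which is below $1/2$ unless $c\le t\le1-c$. In that range we may put $h=1$ and $\eta=0$ at a cost of $O(T\eta)$. Indeed, up to complements and limits $H=\{u<\ell(y)/h(y)\}$ with $\ell$ affine, and the truncations of $\ell/h$ and $\ell$ to $[-1,1]$ differ by $O(T\eta)$. After this change $\phi=\E_u\I_H$ depends on one linear coordinate of $y$, and $t=\E_\mu\phi$.

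In rounds $3j+1$ and $3j+2$, use $\E_u[(1\pm u)\I_H]\le2\phi-\phi^2$. Replacing $H$ by its complement if needed, the numerator in \eqref{eq:global} is at most $\lambda_{3j+1/2}(1-t)\E_\nu G$, where
\[
G=\frac{(2\phi-\phi^2-t)_+}{1-t}\le\min\Big\{1,\frac{2\phi}{1+\sqrt t}\Big\}.
\]
By Lemma \ref{lem:ball}, the ratio in \eqref{eq:global} is at most $\lambda_{3j+1/2}\{64t(1-\sqrt t)^5\}^{1/10}$. The expression in braces is largest at $\sqrt t=2/7$, where it equals $800000/823543<1$.

In round $k=3j+3$, put $\chi=2\phi-1$. We have $|\E_u[2u\I_H]|=(1-\chi^2)/2$ and $4t(1-t)\ge\E_\mu(1-\chi^2)$. Lemma \ref{lem:ball} gives
\begin{equation}\label{eq:flat}
\sqrt{\Delta_g(K,H)}\le\lambda_{k+1/2}\,\{\E_\nu(1-\chi^2)\}^{1/6}+O(T\eta).
\end{equation}
Thus, in every round $k$, all splits of this step have $\sqrt\Delta\le\lambda_{k+1/2}+O(T\eta)$.

\medskip\noindent\textbf{Step 5: comparison.} Recall that $h=1+O(T\eta)$, that $T\eta=T^{-2}$, and that $\lambda_k-\lambda_{k+1/2}=1/(8T)$.

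If a site is open, it offers a gain of order $\Lambda$, while the other sites and the splits of Step 4 offer $O(1)$. By \eqref{eq:local}, Step 2 applies to any $\kappa^2$-optimal split. This proves (I).

If no site is open, a site in state $k-1$ offers $\sqrt\Delta=\lambda_k+O(T\eta)$. This exceeds what sites in state $k$ and the splits of Step 4 offer. So \eqref{eq:local} and \eqref{eq:key} prove (II).

In case (III), $k=3j+3$ and $Y$ is the whole sphere. The split $\{u<0\}$ gives $\lambda_{k+1/2}+O(T\eta)$, and the splits of Step 3 give at most $\lambda_{k+1}+O(T\eta)$. By \eqref{eq:flat}, a $\kappa^2$-optimal split has $\E_\nu\chi^2=o(1)$. It is therefore $\{u<\ell/h\}$ with $\ell=b+\langle a,y\rangle$ and $|a|+|b|=o(1)$. We now evaluate \eqref{eq:global} keeping $h$ and $\eta$. Since $t=(1+b)/2$,
\begin{align*}
\frac{\sqrt\Delta}{\lambda_{k+1/2}}&=\frac{1-\E_\nu[\ell^2/h]+2\eta\langle e_j,a-b\gamma\rangle/d}{\sqrt{1-b^2}}+O(\eta^3)\\
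&=1+\frac{\eta^2}d-\frac{b^2}2-\frac{|a-\eta e_j|^2}d+o(b^2+|a|^2+\eta^2).
\end{align*}
Comparison with $(b,a)=(0,\eta e_j)$ gives $|b|+|a-\eta e_j|=o(\eta)$. This is \eqref{eq:bis}, and (III) follows.

\subsection{Proof of Lemma \ref{lem:lattice}}
We use the original coordinates, so $\omega=\omega_02^{-j}(1+o(1))$ in generation $j$. Call a slab \emph{resonant} if there are an integer $q\ge1$ and $\mathbf k\in\mathbb Z^d$ with
\[
q\omega\le L/n,\qquad|q\nabla c_W-\mathbf k|\le L/n .
\]
The box is not resonant, because $\omega_0>L/n$.

\medskip\noindent\textbf{Non-resonant slabs are regular.} Put $W^*=\{|y|_\infty\le1,\ |z-\langle\nabla c_W,y\rangle|\le\omega\}$. Its width along the dual lattice vector $(n/2)(-\mathbf k,q)\ne0$ is $n(|q|\omega+|q\nabla c_W-\mathbf k|_1)$. This is at least $L$ if $W$ is not resonant. Khinchin's flatness theorem \citep[see][]{kl} says that a convex body contains a lattice point if its width along every non-zero dual vector exceeds a constant depending on $p$. So the lattice translates of $(C/L)W^*$ cover $\R^p$, and this set contains a fundamental domain. The slab lies in a translate of $2W^*$. For convex $K\subset W$, the translates of the fundamental domain that meet $\partial K$ therefore have total volume at most $C|W|/L$. On each translate $f$ varies by at most $C/L$. This gives \eqref{eq:reg}.

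\medskip\noindent\textbf{The slopes avoid hyperplanes.} Label the slabs from bottom to top by dyadic intervals $I\subset[0,1]$, and their bounding planes by the endpoints. Put $\eta'=\eta\omega_0\ge T^{-4}$. By \eqref{eq:bis}, the gradient of the plane with label $s$ is
\[
\alpha(s)=\eta'\sum_I|I|\,a_I\,\Lambda_I(s).
\]
Here $\Lambda_I$ is the tent of height one on $I$, and $|a_I-e_j|\le1/(2d)$ when $|I|=2^{-j}$. For $j\ge R$ we put $a_I=e_j$, which defines $\alpha$ on $[0,1]$. Its oscillation on an interval of generation $j$ is at most $C(j+1)\eta'2^{-j}$. We claim that, for every hyperplane $\Pi\subset\R^d$, dyadic interval $I$ and $\delta>0$,
\begin{equation}\label{eq:decay}
\big|\{s\in I:\operatorname{dist}(\alpha(s),\Pi)\le\delta\eta'|I|\}\big|\le C\delta^c|I| .
\end{equation}
Within $d$ generations, $I$ has a subinterval $I'$ for which the component of $a_{I'}$ normal to $\Pi$ has size at least $1/(2\sqrt d)$. Let $G$ be the largest distance from $\alpha$ to $\Pi$ at the endpoints and midpoint of $I'$. Taking a second difference shows that $G\ge c\eta'|I'|$. On a dyadic subinterval of length $2^{-l}|I'|$ adjacent to the maximizing point, the distance changes by at most $C2^{-l}(G+l\eta'|I'|)$. This is below $G/2$ for a fixed large $l$. So every dyadic $I$ contains a dyadic subinterval of fixed relative length on which the distance is at least $c\eta'|I|$. Applying this repeatedly to the other subintervals of that length proves \eqref{eq:decay}.

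\medskip\noindent\textbf{Few slabs are resonant.} Suppose a slab of generation at most $R$ is resonant. Then $q\le Q^*=2TL2^R/n$. Also $\nabla c_W$ is the mean of $\alpha$ at the endpoints of its interval, so throughout that interval
\begin{equation}\label{eq:rat}
|\alpha(s)-\mathbf k/q|\le L/(nq)+\omega\le2L/(nq).
\end{equation}
Fix a power of two $Q\le Q^*$, consider $Q\le q<2Q$, and put $\delta_Q=LQ^{1/d}/n$. Since $N=n^{d+1}$, we have $\delta_Q\le L(2TL^{1-C_0})^{1/d}$, which is below any given power of $1/L$ if $C_0$ is large.

Affinely independent rational points with denominators below $2Q$ span a simplex of volume at least $1/(d!\,(2Q)^{d+1})$. So those in a ball of radius $cQ^{-1-1/d}$ lie on one hyperplane; this is the simplex lemma. Divide $[0,1]$ into dyadic intervals $I$ of length $\asymp c'Q^{-1-1/d}$, with $c'$ small. Their generation is $O(T)$, so $\alpha$ varies by at most $|I|$ on each. The right side of \eqref{eq:rat} is at most $C\delta_Q|I|$. Hence all rational points satisfying \eqref{eq:rat} for some $s\in I$ lie on one hyperplane. By \eqref{eq:decay}, these $s$ fill a fraction at most $C(\delta_Q/\eta')^c$ of $I$. The sum over $Q$ is geometric, and it is below $1/10$ for large $C_0$.

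\subsection{Proof of Lemma \ref{lem:small}}
Take $K_0,g,\kappa$ from Lemma \ref{lem:slice}, then $\epsilon\lll1/T$, and then $g_0,\zeta$ from Lemma \ref{lem:carve}. Put $B=\|g+g_0\|_\infty\le T^C$ and $F_T=(g+g_0)/B$, and choose $A$ large. An affine change of the responses does not change the full tree. We may thus work with $f^\circ=B(f-f_0)/a$. Its supremum, its Lipschitz constant and the rescaled noise level are at most $T^C$. Finally choose $1/L\lll1/T$, and put $R=\lfloor\log_2(N/L^{C_0})\rfloor$. Then $0\le R<T$ for large $n$.

Consider a node of depth at most $T^A$ that fills a fixed fraction of an $L$-regular slab of generation $j\le R$. By \eqref{eq:reg}, it has $m\asymp N\omega_02^{-j}\ge L$ design points. On $\mathcal E_n$, the noise changes $\widehat\Delta^{1/2}$ by at most $T^C/\sqrt m$. By \eqref{eq:reg} and Property \ref{prop:stab},
\begin{equation}\label{eq:emp}
|\widehat\Delta-\Delta_{f^\circ}|\le T^C/\sqrt L\le\zeta^3
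\end{equation}
for all splits of this node.

First apply this in the box. Since $\int_P(f^\circ-g-g_0)^2\le B^2T^{-A}$, the empirical splits are $\zeta^2$-optimal for $g+g_0$. Lemma \ref{lem:carve} leads to a node $P'$ for which the function
\[
e=\I_{P'\triangle K_0}+(f^\circ-g)^2\I_{P'}
\]
has integral at most $C\epsilon$. Call a slab \emph{good} if it is $L$-regular and the mean of $e$ on it is at most $\sqrt\epsilon$.

Match each descendant $P'\cap H_1\cap\dots\cap H_l$ with $K_0\cap H_1\cap\dots\cap H_l$. Suppose the latter is a working cell of a good slab. By \eqref{eq:emp} and Property \ref{prop:stab}, the empirical gains of the former differ from the gains of $g$ on the latter by at most $\kappa^3$. The empirical split is thus $\kappa^2$-optimal, and Lemma \ref{lem:slice} applies. So the tree keeps bisecting until it reaches generation $R$ or a slab that is not good. Below slabs of the second kind, complete the system by arbitrary bisections.

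The slabs at which the mean of $e$ first exceeds $\sqrt\epsilon$ are disjoint, so their total volume is at most $C\sqrt\epsilon$. By Lemma \ref{lem:lattice}, at least half of the slabs of generation $R$ are therefore good together with their ancestors. Take the first node in each of them. Its depth is at most $T^A$, and it has $\asymp N\omega_02^{-R}\le2L^{C_0}$ design points. This proves (i). All the splits used have rescaled gain at least $1/2$, which proves (ii).

Each of these nodes admits a split with $\Delta_{f^\circ}\ge1/2$, because $R<T$. So the range of the continuous function $f^\circ$ on it contains an interval of length one. Apply \eqref{eq:reg} to homothetic copies of the node of ratio $CL^{-1/p}$. This shows that each point of the node is within $CL^{-1/p}$ of one of its design points. The values of $f^\circ$ at the design points are thus $T^CL^{-1/p}$-dense in that interval. By the choice of $L$, this proves (iii).

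\subsection{Proof of Theorem \ref{thm:main}}
We place one copy of $F_T$ in each of a sequence of boxes, and separate the boxes by smoothed steps. Let $\varphi_\epsilon$ be a standard mollifier supported in the ball of radius $\epsilon$. An elementary function $F$ of size $S$ satisfies
\begin{equation}\label{eq:moll}
\int(F-F*\varphi_\epsilon)^2\le CS^4\epsilon .
\end{equation}

\noindent\textbf{The function.} Fix a small $c_1>0$, and then a small $\epsilon_1$. For $l\ge1$ put
\[
\epsilon_{l+1}=\epsilon_l^{1+1/(16\beta+16)},\qquad a_l=\epsilon_l^{\beta+1},\qquad T_l=\lceil\epsilon_l^{-c_1}\rceil,\qquad z_l=2^{-l}.
\]
Then $a_{l+1}/a_l=\epsilon_l^{1/16}$, and $2^l/T_l$ is uniformly small. For $l\ge2$, let $F^{(l)}$ be $F_{T_l}$ transplanted to the box
\[
\Omega_l=[-1,1]^d\times[z_l-\sqrt{\epsilon_l},\ z_{l-1}+\sqrt{\epsilon_{l-1}}\,]
\]
and extended by zero. Put $F^{(1)}=0$, and define
\[
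f=\sum_{l\ge1}a_l\big(\I\{z>z_l\}+T_l^{-1}F^{(l)}\big)*\varphi_{\epsilon_l}.
\]
The derivatives of order at most $\beta$ of term $l$ are $O(\epsilon_l)$, so $f\in\mathcal C^\beta$. Given $n$, let $l^*$ be the first index with $T_{l^*}\ge\log_2N$, and put $T=T_{l^*}$. For large $n$ we have $T\le(\log n)^2$. We work on $\mathcal E_n$.

\medskip\noindent\textbf{The tree separates the boxes.} We claim that, for $l\le l^*$, the $l$-th split along the lowest branch is within $\sqrt{\epsilon_l}$ of $\{z=z_l\}$. Assume this for earlier indices. Let $K$ be the current node and $K^*=K\cap\{z>z_l\}$. Here all errors from discretization and noise are $O(n^{-1/2})$, even after division by $a_l$, and so are negligible.

On $K$, the terms with index below $l$ vanish except in a top layer of thickness $3\sqrt{\epsilon_{l-1}}$. Their contribution to $f/a_l$ has squared $L^2$ norm $O(\epsilon_{l-1}^{3/8})$. Away from this layer and from $\{|z-z_l|\le\epsilon_l\}$, we have $|f/a_l-\I_{K^*}|\le2/T_l$. So $\|f/a_l-\I_{K^*}\|_{L^2(K)}\le C/T_l$, and the chosen split is $C/T_l$-optimal for $\I_{K^*}$. The residual sum of squares of an indicator on a child is at least half the volume of the minority value. Hence one child $K^+$ has $|K^+\triangle K^*|\le C/T_l$. The cutting plane is then within $C/T_l$ of $\{z=z_l\}$, and the midpoint $\tau$ of the two child means of $w/a_l$ is close to $1/2$.

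Keep the two child means fixed and compare sums of squares. Optimality gives $\sum_{K^+}(w/a_l-\tau)\ge\sum_{K^*}(w/a_l-\tau)$. On $K^+\triangle K^*$, outside $\{|z-z_l|\le\epsilon_l\}$, the function $f/a_l-\tau$ is at least $1/3$ above $z_l$ and at most $-1/3$ below it. Therefore $|K^+\triangle K^*|\le C\epsilon_l$, and the claim follows.

Let $P$ be the upper child at step $l=l^*$. Then $P\subset\Omega_l$. With $f_0=a_l$ and $a=a_l/T$, \eqref{eq:moll} and the estimates above bound the integral in Lemma \ref{lem:small} by
\[
T^{C}\big(\epsilon_{l-1}^{3/8}+\epsilon_l^{1/8}\big),
\]
where $C$ does not depend on $c_1$. For small $c_1$, all hypotheses of that lemma hold. We obtain at least $NT^{-C}$ disjoint nodes, each with at most $m=T^C$ design points, satisfying (iii).

\medskip\noindent\textbf{No pruning is accurate on these nodes.} Put $k_0=T^{A+2}$. If $\widehat f_{\mathcal T}$ takes at most $k_0$ values on such a node, (iii) gives a design point in it with error at least $T^{-C}$. Otherwise the node is divided into $k>k_0$ leaves, and we use the noise.

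Fix a set of at most $m$ design points and a partition of it into $k$ parts, with the first point of each part marked. The mean responses of the parts are independent Gaussian variables, with standard deviations at least $\sigma/\sqrt m$. The probability that each is within $\delta=m^{-p-3}$ of the value of $f$ at its marked point is at most $(\delta\sqrt m/\sigma)^k$. At most $(4(m+1)^{p+1})^k$ such partitions come from hyperplane trees. So the probability that one of them has this property is at most $2^{-k}$. There are at most $2^{CT^{A+1}}$ sets cut out by $T^A$ half-spaces. Summing over these sets and over $k>k_0$ gives a probability below $N^{-2}$.

Outside this event, under every pruning, each of our nodes contains a design point with error at least $T^{-C}$. Hence $\|\widehat f_{\mathcal T}-f\|_n^2\ge T^{-C}\ge(\log n)^{-2C}$. The last statement follows from the Borel--Cantelli lemma.

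\subsection{Proof of Theorem \ref{thm:upper}}
Since $\|\widehat f_r\|_n\le\|w\|_n$, the loss has bounded second moment, and we may assume $r\ge1/\log n$. Call a leaf \emph{small} if it has fewer than $N/\sqrt n$ design points. Let $\pi_n$ be the fraction of design points in small leaves.

Splitting a node with $m$ points reduces the sum of squares by more than $mr$. So the mean depth of a design point is at most $\|w\|_n^2/r$. By Kraft's inequality, this mean depth is at least the entropy in bits of the leaf proportions, which is at least $\frac12\pi_n\log_2n$. Thus $\E\pi_n\le C/(r\log n)$. The small leaves contribute at most $C\pi_n+2(\pi_nN^{-1}\sum\varepsilon^4)^{1/2}$ to the loss, and this has mean at most $C(r\log n)^{-1/2}$.

A convex set meets each axis-parallel lattice line in an interval, so convex sets cut out at most $(n+1)^{2N/n}$ sets $S$ of design points. With probability at least $1-1/n$, all of them satisfy $|\sum_S\varepsilon|\le C(\#S\,Nn^{-1}\log n)^{1/2}$. The complementary event contributes $O(n^{-1/2})$ to the risk. On a leaf that is not small, the noise then changes the mean and every $\widehat\Delta^{1/2}$ by at most $C\sqrt r$. Write $\bar f$ for the mean of $f$ over the design points of the leaf. By the stopping rule, the leaf average of $(f-\bar f)\I_H$ is $O(\sqrt r)$ for every half-space $H$.

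Extend $f$ by zero and put $f_\epsilon=f*\varphi_\epsilon$. Then $\|f-f_\epsilon\|_n^2\le C(\epsilon+1/n)$. By the Cauchy--Schwarz inequality, the Fourier transform $\mathcal Ff_\epsilon$ satisfies $\int|\xi||\mathcal Ff_\epsilon(\xi)|\,d\xi\le C\epsilon^{-1-p/2}$. On $\Omega$, the function $e^{i\langle\xi,\cdot\rangle}$ is a constant plus a superposition of half-space indicators of total weight $O(|\xi|)$. So the leaf average of $(f-\bar f)f_\epsilon$ is $O(\sqrt r\epsilon^{-1-p/2})$. Let $V=N^{-1}\sum(f-\bar f)^2$, the sum being over the leaves that are not small. Then
\[
V\le C\sqrt r\,\epsilon^{-1-p/2}+\sqrt V\,\|f-f_\epsilon\|_n .
\]
Taking $\epsilon=r^{1/(p+4)}$ gives $V\le Cr^{1/(p+4)}$, which completes the proof.

\subsection{Proof of Remark \ref{rem:random}}
The proof of Theorem \ref{thm:main} uses the lattice only to compare sums of $1$ and $f$ with integrals, over polytopes $K$ with $O(T^A)$ facets. On $2N$ points, the sets $K\cap\{f>t\}$ cut out at most $e^{D}$ subsets, where $D=CT^{A+1}$. The relative deviation inequality of Vapnik and Chervonenkis \citep[Theorem 5.1]{bbl} gives the following with probability $1-o(N^{-2})$: each such set of probability $\pi$ has empirical frequency within $C(\sqrt{\pi D/N}+D/N)$ of $\pi$. Integrating over $t$ gives \eqref{eq:reg}, for these $K$ and functions, in every slab with $N|W|\ge L^3$. This includes all slabs of generation at most $R$, so Lemma \ref{lem:lattice} is not needed. The noise estimates hold conditionally on the design, and the rest of the proof is unchanged.

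\subsection{Proof of Theorem \ref{thm:collapse}}
Take $T=\lceil\log_2N\rceil$, $\epsilon=T^{-6A}$, $a=c\epsilon^\beta$ and $f_n=aF_T*\varphi_\epsilon\in\mathcal C^\beta$. By \eqref{eq:moll}, Lemma \ref{lem:small} applies on $\mathcal E_n$ with $P=\Omega$, $\omega_0=1$ and $f_0=0$. If $r\le(\log n)^{-C}$ with $C$ large, (ii) shows that the stopped tree contains all the nodes given by that lemma. So at least $cN$ design points lie in leaves with at most $m$ points, where $m$ is a fixed power of $T$.

Order the points of such a leaf along a generic direction. Every initial segment is cut out by a half-space, so the stopping rule bounds each partial sum of $w-\bar w$ by $m\sqrt r/2$. Hence $|w-\bar w|\le m\sqrt r$ on the leaf, and every leaf-wise average has $|\widehat f-w|\le2m\sqrt r\le1/\log n$ there. By Hoeffding's inequality, with probability at least $1-N^{-2}$, at most $cN/2$ design points have $|\varepsilon|\le c\sigma/4$. At $cN/2$ or more points we therefore have $|\widehat f-f_n|\ge c\sigma/5$. The result follows on decreasing $c$.

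\end{document}
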